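# Interactive Learning for a Near-Optimal Diverse Top-k Set over Disjoint Groups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diverse top-$k$ query returns $k$ tuples of maximum total utility subject to a quota on each group. An unknown non-negative linear utility function can be learned by asking the user to compare two database tuples at a time. Beyond two scoring attributes, the existing guarantee for this interaction holds only on average and under an assumption on the data. We ask how many questions ensure, for every dataset and every user, a set that meets all quotas and has at least $1-\varepsilon$ times the best utility.

For disjoint groups and any fixed number $d\ge3$ of scoring attributes, we give a deterministic algorithm that asks
$$O\left(\min\left\{\left(\frac{\ln 2k}{\varepsilon}\right)^{\frac{d-2}{2d-2}},\ \left(\frac1\varepsilon\right)^{\frac{d-2}{d}}\right\}\right)$$
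questions. The bound does not depend on the number of tuples, the number of groups or the precision of the data, and it holds for every matroid constraint. For small $\varepsilon$ and $k\ge1/\sqrt\varepsilon$, we prove a matching lower bound, which also covers randomized algorithms. When $d$ is not fixed, a randomized polynomial-time algorithm succeeds with probability $1-\varepsilon$ after $\mathrm{poly}(d,\log\frac1\varepsilon)\sqrt{\ln(2k)/\varepsilon}$ questions.

## 1 INTRODUCTION

Suppose that Bob awards $k$ fellowships and that every department has a quota. He cannot state how he weighs grades against publications, but he can say which of two applicants he prefers. A database system should find his cohort after a few such comparisons, even if there are hundreds of departments.

This task was introduced in [1] as *Interactive Learning for Diverse Top-k Set* (problem IDT). With $n$ tuples and two scoring attributes, $O(\log n)$ questions suffice. With more attributes, [1] bounds the expected number of questions, assuming that no ranking is much more likely than the average one. No logarithmic bound holds for all users, since each group can hide a near-tie that only a direct question resolves.

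Bob has little interest in near-ties. What matters to him is the *accuracy* of the output, that is, its utility divided by the best feasible utility. This is also the quality measure in [1, Appendix B]. We study the worst-case user effort needed for accuracy $1-\varepsilon$. Write
$$Q=\min\left\{(\ln(2k)/\varepsilon)^{\frac{d-2}{2d-2}},\ \varepsilon^{-\frac{d-2}{d}}\right\}.$$

The formula arises as follows. List the tuples in a guessed order. Bob loses utility only where his own scores descend along the list. The loss is a product of three factors, and $O(m)$ questions control each of them:

- the steepness of a descent, to $m^{-2/(d-2)}$;
- its relative length, to $\min\{1,\ln(2k)/m\}$;
- the share of the output that it affects, to $1/m$.

Setting the product equal to $\varepsilon$ gives $m=Q$. Most of the proof goes into controlling these factors for all users at once without losing logarithms.

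**Contributions.** The upper bounds hold for disjoint groups and, more generally, for any matroid constraint. The lower bounds use disjoint groups and sufficiently small $\varepsilon$.

- For fixed $d\ge3$, the deterministic algorithm *ADIA* reaches accuracy $1-\varepsilon$ with $O(Q)$ questions (Theorem 5.1). It tolerates arbitrary answers when two utilities differ by a relative amount of at most $c_d\varepsilon^2$, where $c_d>0$ is a constant.
- For fixed $d\ge3$ and $k\ge1/\sqrt\varepsilon$, every algorithm needs $\Omega(Q)$ questions (Theorem 3.1(a)). Thus *ADIA* is asymptotically optimal in this range.
- For fixed $d\ge3$ and $k\ge1/\varepsilon$, an algorithm that compares tuples only within a group needs $\Omega(\varepsilon^{-(d-2)/d})$ questions (Theorem 3.1(b)). This holds even for exact quotas, where tuples of different groups never compete. Pruning such seemingly irrelevant comparisons can therefore cost a polynomial factor (Table 1).
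- For unrestricted $d\ge3$, a randomized polynomial-time algorithm succeeds with probability $1-\varepsilon$ after $\mathrm{poly}(d,\log\frac1\varepsilon)\sqrt{\ln(2k)/\varepsilon}$ questions (Theorem 5.3).

**Table 1: Exponent of $1/\varepsilon$ when $1/\varepsilon\le k\le\mathrm{poly}(1/\varepsilon)$**

| Questions allowed | $d=3$ | $d=4$ | $d=5$ | $d\to\infty$ |
|---|---|---|---|---|
| Any two tuples (tight) | 1/4 | 1/3 | 3/8 | 1/2 |
| Same group only (lower bound) | 1/3 | 1/2 | 3/5 | 1 |

Section 2 reviews related work. Section 3 defines the problem and proves the lower bounds. Section 4 treats the special case of confirming a guessed ranking, Section 5 treats the general case, and Section 6 concludes.

## 2 RELATED WORK

**Interaction-based Learning.** Interactive regret minimization finds one near-best tuple, using artificial tuples [17] or real ones [18]. Jamieson and Nowak [14] learn a uniformly random realizable ranking with $O(d\log n)$ expected comparisons, and show that the worst case is linear.

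Kane, Lovett, Moran and Zhang [15] show that comparisons allow strong inference under margin or precision assumptions. Related algorithms find one near-best tuple with polylogarithmically many comparisons [6, 19]. Selecting a diverse set one tuple at a time in this way gives a bound at least linear in $k$. We are not aware of an earlier tight bound for diverse sets in terms of accuracy.

We use several ideas from this literature. Lemma 3.3 is the pigeonhole argument of [15]. Alternating between a certificate and a cutting plane appears in [6]. Ordering a certificate so that a late failure is very informative is due to Moshkov [16] and Hegedüs [13]. Our lower bound starts from the familiar disjoint caps on a sphere [7].

**Diversity.** Quotas on disjoint groups define a matroid [9]. Zheng et al. [20] study regret under such quotas without interaction. Benabbou et al. [5] combine preference elicitation with greedy and local search on matroids. Our model is that of [1].

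**Convex Approximation.** The exponent in Lemma 4.2 is Dudley's [8]. Lemma 4.1 is a form of the packing bounds for Macbeath regions in [2, 3]. We include a short proof of the form we need, using barycentric spanners [4].

## 3 PROBLEM DEFINITION

### 3.1 Problem ε-IDT

**Data and Utility Function.** The dataset has $n$ tuples with scoring attributes in $(0,1]^d$. The user has an unknown vector $u$ in the simplex $\mathcal U=\{u\ge0:\sum_iu[i]=1\}$, whose dimension is $q=d-1$. Tuple $p$ has utility $u\cdot p$, and a set has utility $U_u(S)=\sum_{p\in S}u\cdot p$.

**Diversity Model.** The tuples are partitioned into groups $\mathcal G_j$. A $k$-set $S$ is *feasible* if $l_j\le|S\cap\mathcal G_j|\le b_j$ for all $j$. We assume that a feasible set exists.

The feasible sets are the bases of a matroid. To see this, let $S,S'$ be feasible and $p\in S\setminus S'$. If $S'$ has at least as many tuples as $S$ in the group of $p$, exchange $p$ within that group. Otherwise, exchange it for a tuple of $S'\setminus S$ from a group where $S'$ has more tuples than $S$. Our algorithms use only the matroid property.

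Some restriction on the groups is necessary. Take the tuples $(1,1)$, $(0.3,0.9)$, $(0.2,0.8)$ and $(0.1,0.1)$. Exact quotas on two binary sensitive attributes can make the outer pair and the inner pair the only feasible sets. All users give the same answers, yet each feasible set has accuracy at most $11/17$ for some user.

**Problem 1 (ε-IDT).** *A question shows two tuples of the dataset, and the user picks one of larger utility, with ties broken arbitrarily. Given $0<\varepsilon\le1/2$, use as few questions as possible to find a feasible set $S$ with $U_u(S)\ge(1-\varepsilon)U_u(S^*)$, where $S^*$ is the best feasible set.*

We call such a set *$\varepsilon$-optimal*. Hidden constants may depend on $d$, except in Lemma 3.3 and Section 5.2. Running times count operations on real numbers and matroid independence tests.

**Theorem 3.1.** *Fix $d\ge3$ and let $\varepsilon$ be sufficiently small. Consider randomized algorithms that give every user an $\varepsilon$-optimal set with probability at least $2/3$.*

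*(a) If $k\ge1/\sqrt\varepsilon$, there is a dataset with exact quotas on disjoint groups on which every such algorithm asks some user $\Omega(Q)$ questions in expectation.*

*(b) If $k\ge1/\varepsilon$ and only tuples of the same group may be compared, the same holds with $\Omega(\varepsilon^{-(d-2)/d})$.*

*Proof.* (a) Let $m=\lfloor c_1Q\rfloor$ for a small constant $c_1$. For small $\varepsilon$ we have $m\ge6$. Since $1/\varepsilon\le k^2$, we have $Q=O(k^{1-1/d})$, so we may assume $k/(2m)\ge2k^{1/d}$.

Use barycentric coordinates to identify $\mathcal U$ with a regular simplex circumscribed about the unit ball of $\mathbb R^q$. Its vertices have norm $q$. A tuple is now an affine function, and its attributes are its values at the vertices. Choose unit vectors $z_1,\dots,z_m$ with
$$\langle z_i,z_j\rangle\le1-2\delta\quad(i\ne j),\qquad \delta=\Theta(m^{-2/(d-2)}).$$
These are the possible users. Put
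$$\kappa=\min\left\{1,\frac{\log_2(k/2m)}{m}\right\},\quad t_i=2^{\kappa i},\quad \lambda_i=\frac{\kappa t_i}{10d},\quad k_i=\lceil t_m/t_i\rceil .$$
Group $i$ has quota exactly $k_i$. It contains $k_i$ copies of each of
$$\alpha_i(z)=t_i,\qquad \beta_i(z)=t_i+\lambda_i(1-\delta-\langle z_i,z\rangle).$$
We have $\sum_ik_i\le2m2^{\kappa m}\le k$. Fill the remaining places with a compulsory group of tuples of constant utility $1/(2k)$. All attributes are positive, so a common rescaling puts them in $(0,1]$. All users break ties between copies in the same way.

For our users, the utilities in group $i$ lie in $[t_i-\lambda_i,t_i+2\lambda_i]$. These intervals are disjoint. Within group $i$, user $z_i$ prefers $\alpha_i$ by $\delta\lambda_i$, and every other user prefers $\beta_i$ by at least that much. Hence on each question at most one user departs from the common answer.

Every feasible set has utility at most $3mt_m$. If at least half of the picks from group $i$ are wrong for a user, that user's relative loss is at least
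$$\frac{k_i\delta\lambda_i/2}{3mt_m}\ge\frac{\delta\kappa}{60dm}=\Omega\left(m^{-\frac2{d-2}}\min\left\{\frac1m,\frac{\ln2k}{m^2}\right\}\right).$$
This exceeds $\varepsilon$ when $c_1$ is small. So no set is $\varepsilon$-optimal for two of the users.

Fix the algorithm's random bits and follow the common answers for at most $m/4$ questions. At most $m/4$ users leave this path, and an output on the path serves at most one more. A uniformly random user is therefore asked more than $m/4$ questions with probability at least $2/3-1/4-1/m\ge1/4$.

(b) Take $m=\lfloor c_1\varepsilon^{-(d-2)/d}\rfloor\le k$, $t_i=k_i=1$ and $\lambda_i=1/(10d)$. Each permitted question still singles out at most one user. The relative loss is now at least $\delta/(60dm)>\varepsilon$, and the same argument applies. □

### 3.2 Problem Characteristics

**Normalization.** Divide each attribute by its largest total over a feasible set. Rescale $u$ correspondingly and normalize it to lie in $\mathcal U$. This changes neither answers nor accuracies, and it ensures that
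$$U_u(S^*)\ge\max_iu[i]\ge\frac1d,\qquad \sum_{p\in S}\|p\|_1\le d\quad\text{for every feasible }S.\tag{1}$$

**Rankings and Drops.** List the distinct attribute vectors as $p_1,\dots,p_N$ in a guessed order, from worst to best. We identify a *pair* $(i,j)$, where $i<j$, with the vector $x=p_j-p_i$. A vector $u$ *passes* the pair if $u\cdot x\ge0$. The *drop* at position $a$ is
$$\mathrm{drop}_u(a)=\max_{i\le a}\,u\cdot(p_i-p_a).$$

**Lemma 3.2.** *Let $S_0$ be the feasible set chosen greedily from the best end of the list, and let $A$ be the multiset of its positions. Every feasible $S$ satisfies $U_u(S)-U_u(S_0)\le\sum_{a\in A}\mathrm{drop}_u(a)$.*

*Proof.* By Gale's theorem [10], the $j$-th best element of a greedy basis is ranked at least as high as the $j$-th best element of any basis. Match these elements and sum over $j$. □

A single drop is cheap to bound.

**Lemma 3.3.** *Let $I$ be a set of positions below $a$, and let $0<\lambda\le\Lambda$. Let $W$ be a set of vectors with $|u\cdot(p_a-p_i)|\le\Lambda$ for all $u\in W$ and $i\in I$. There are $O(d\log(2d\Lambda/\lambda))$ pairs such that every $u\in W$ passing them has $u\cdot(p_a-p_i)\ge-\lambda$ for all $i\in I$.*

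*Proof.* Set $i_0=a$. Let $i_t$ be the largest $i\in I$ below $i_{t-1}$ for which some $u\in W$ passes the pairs chosen so far and has $u\cdot(p_a-p_i)<-\lambda$. Choose the pair $g_t=p_{i_{t-1}}-p_{i_t}$. Stop when no such $i$ exists. The conclusion holds at the chosen positions by transitivity, and at the others by construction.

Suppose that $T$ pairs are chosen. In the seminorm $\|x\|=\sup_{u\in W}|u\cdot x|$, their $2^T$ subset sums lie in a ball of radius $2T\Lambda$. If $2^T>(1+4T\Lambda/\lambda)^d$, two of the sums are within $\lambda$. Then $\|\sum_se_sg_s\|\le\lambda$ for some $e_s\in\{0,\pm1\}$ whose last nonzero entry is $e_t=-1$.

Consequently, $p_a-p_{i_t}=\sum_{s\le t}g_s$ is within $\lambda$ of $\sum_{s<t}(1+e_s)g_s$. This is a non-negative combination of earlier pairs, which contradicts the choice of $i_t$. □

We also use three standard facts about a convex body $K\subset\mathbb R^q$ with centroid $v$.

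- We have $v-K\subseteq q(K-v)$.
- A half-space that misses $v$ contains at most a fraction $1-1/e$ of the volume [12].
- By John's theorem, there are affine coordinates in which $v=0$, $\mathrm{vol}\,K=1$, and $K$ lies between two centered balls of constant radii. The same theorem gives $\mathrm{vol}(K)\,\mathrm{vol}(K^\circ)=\Omega(1)$ for a symmetric body $K$ with polar $K^\circ$.

## 4 SPECIAL CASE OF ε-IDT

We first suppose that a ranking has been guessed and only needs to be confirmed. The input is a list $p_1,\dots,p_N\ge0$, strictly increasing under some interior vector of $\mathcal U$, together with a multiset $A$ of $k$ positions satisfying $\sum_{a\in A}\|p_a\|_1\le d$. We seek a *certificate*: a small set of pairs such that every $u\in\mathcal U$ passing them has a small total drop. Positions above $\max A$ are discarded.

Let $\mathcal P$ be the polytope of vectors in $\mathcal U$ that pass all pairs, and let $v$ be its centroid. Put $s_i=v\cdot p_i+1/k$. Then
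$$1/k\le s_1<\dots<s_N\le d+1,\qquad \sum_{a\in A}s_a\le d+1.$$
The pair $x=p_j-p_i$ has *length* $v\cdot x=s_j-s_i$. Its *slope* at $u$ is $\ell_x(u)=(u\cdot x)/(v\cdot x)$.

Fix $d\ge3$ and an integer $m$ larger than a suitable constant. Set
$$\delta=m^{-2/(d-2)}\le\tfrac14,\qquad \kappa=\min\{1,\ln((d+1)k)/m\},\qquad V=\delta^{d/2}.$$
Note that $\delta/V=V\delta^{-q}=m$. There are three challenges, one for each factor in the loss.

**Challenge 1: Steepness.** Measure volumes and distances in the John coordinates of $\mathcal P$. Let $\mathcal L$ be the set of affine functions $\ell$ that are non-negative on $\mathcal P$ and have $\ell(v)=1$. It contains every slope. Define
$$\mathcal P_\delta=v+(1+\delta)(\mathcal P-v)=\{u:\ell(u)\ge-\delta\text{ for all }\ell\in\mathcal L\}.$$
The *shell* $\mathcal P_\delta\setminus\mathcal P$ has volume $O(\delta)$. For $u$ in the shell, put $y(u)=(u+2\delta v)/(1+2\delta)\in\mathcal P$ and
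$$M^\theta(u)=\{w:|\ell(w)-\ell(y(u))|\le\theta\,\ell(y(u))\text{ for all }\ell\in\mathcal L\}.$$
The set $M(u)=M^1(u)\subseteq\mathcal P$ is the Macbeath region of $y(u)$, and $M^\theta(u)$ is its copy scaled by $\theta$ about $y(u)$.

**Lemma 4.1.** *Let $0<\lambda\le1$. Every subset $W$ of the shell can be partitioned into $O(\lambda^{-q}m)$ classes with the following property. If $u,u'$ are in one class and $\ell\in\mathcal L$ has $\ell(u)\le0$, then $\ell(u')\le\ell(u)+\lambda\delta$. If $\mathrm{vol}\,M(u)\le V/\rho$ for all $u\in W$, then $O(\lambda^{-q}m/\rho)$ classes suffice.*

*Proof.* Let $\theta=\lambda/20$. Choose a maximal $W_0\subseteq W$ whose regions $M^\theta$ are disjoint. Assign each vector of $W$ to a member of $W_0$ whose region meets its own. For $u,u'$ in one class,
$$\frac{\ell(u')+2\delta}{\ell(u)+2\delta}\le\left(\frac{1+\theta}{1-\theta}\right)^2\le1+\frac\lambda4,$$
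which gives the stated property. We claim that
$$\sum_{u\in W_0}\mathrm{vol}\,M(u)=O(\theta^{-q}\delta),\qquad \sum_{u\in W_0}\frac1{\mathrm{vol}\,M(u)}=O(\theta^{-q}\delta^{-q}).\tag{2}$$
The first count in the lemma follows by Cauchy–Schwarz. The second follows from the second sum alone.

For each $u$ in the shell, some $\ell\in\mathcal L$ has $\ell(u)<0$, and hence $\ell<4\delta$ on $M(u)$. So $M(u)$ avoids $v+(1-4\delta)(\mathcal P-v)$. Disjointness now gives the first sum.

For the second sum, define a convex function on the interior of $\mathcal P$ by
$$F(w)=\max_{\ell_1,\dots,\ell_d\in\mathcal L}\Big(\ln|\det(\ell_1,\dots,\ell_d)|-\sum_i\ln\ell_i(w)\Big),$$
where the determinant is that of the coefficient matrix. Fix $y=y(u)$ and a maximizing tuple at $y$. By Cramer's rule and maximality, each $\ell/\ell(y)$ with $\ell\in\mathcal L$ is a combination of the functions $\ell_i/\ell_i(y)$ with coefficients in $[-1,1]$.

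Take $w$ on the boundary of $M^\theta(u)$, and put $t_i=\ell_i(w)/\ell_i(y)-1$. Then $\theta/d\le\max_i|t_i|\le\theta$. With $g_u=-\sum_i\nabla\ell_i/\ell_i(y)$, we get
$$F(w)-F(y)-\langle g_u,w-y\rangle\ge\sum_i\big(t_i-\ln(1+t_i)\big)\ge\frac{\theta^2}{4d^2}.$$
Let $G(u)=g_u+\frac{\theta}{5d^2}(M(u)-y)^\circ$. For $g\in G(u)$, the convex function $F-\langle g,\cdot\rangle$ is larger on the whole boundary of $M^\theta(u)$ than at $y$. It therefore attains its minimum, and does so only inside $M^\theta(u)$. Hence the sets $G(u)$ with $u\in W_0$ are disjoint.

Every $\ell\in\mathcal L$ has bounded gradient and satisfies $\ell(y)\ge\delta/2$. So all the sets $G(u)$ lie in a ball of radius $O(1/\delta)$. Each has volume $\Omega(\theta^q/\mathrm{vol}\,M(u))$, which proves (2). □

**Lemma 4.2.** *There are $O(m)$ pairs such that every $u\in\mathcal U$ passing them lies in $\mathcal P_\delta$.*

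*Proof.* Apply Lemma 4.1 to the boundary of $\mathcal P_\delta$ with $\lambda=1/2$. From each class take one vector, and take a facet function of $\mathcal P$ that equals $-\delta$ there. This function is negative on the whole class. Each chosen facet comes from a pair or from $\mathcal U$, and we keep the pairs.

Suppose that a passing $u\in\mathcal U$ lies outside $\mathcal P_\delta$. The segment from $v$ to $u$ then meets the boundary at a point where all chosen functions are non-negative, a contradiction. □

**Challenge 2: Length.** If $\kappa<1$, put position $i$ in *band* number $\lfloor\ln(ks_i)/\kappa\rfloor\in[0,m]$. If $\kappa=1$, put all positions in band $0$. Mark the first and last position of each nonempty band, and add the $O(m)$ pairs of consecutive marks to the certificate. These pairs are chosen without regard to groups.

For $r=1,2,4,\dots$, group the band numbers into consecutive runs of $r$. The positions in one run form an *$r$-block*. There are at most $m/r+1$ such blocks, and a pair $(i,a)$ inside one has length at most $r\kappa s_a$.

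Let $\mathrm{drop}^r_u(a)$ be the drop at $a$ with $i$ restricted to the $r$-block of $a$. If $u$ passes the marked pairs, then
$$\mathrm{drop}_u(a)\le\mathrm{drop}^r_u(a)+\max_e\mathrm{drop}^r_u(e).\tag{3}$$
Here $e$ ranges over the last positions of earlier $r$-blocks, and an empty maximum is $0$. To see (3), go from $i$ to the end of its block, then along the marks to the start of the block of $a$, and then to $a$.

Write $h_a=\delta\kappa s_a$. For $u\in\mathcal P_\delta$ all slopes are at least $-\delta$, so (3) with $r=1$ gives
$$\mathrm{drop}_u(a)\le2h_a.\tag{4}$$

**Challenge 3: Affected Share.** We next ensure that few positions come close to the bound (4). A direct use of Lemma 3.3 would spend order $\log m$ pairs on each inspected position. The following lemma makes this cost independent of $m$.

**Lemma 4.3.** *For each $r\ge2$ there are a set $\mathcal C_r$ of $O(m/r)$ pairs and, for each position $a$, a set $\mathcal C_{r,a}$ of $O(\log r)$ pairs, such that every $u\in\mathcal P_\delta$ passing $\mathcal C_r\cup\mathcal C_{r,a}$ has $\mathrm{drop}^r_u(a)<h_a/r^2$.*

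*Proof.* Say that $u\in\mathcal P_\delta$ *flips* $x=p_a-p_i$ if $i<a$ lie in one $r$-block and $u\cdot x\le-h_a/r^2$. In this case $u$ lies in the shell, and
$$\ell_x(u)\le-\delta/r^3,\qquad \kappa s_a/r^2\le v\cdot x\le r\kappa s_a.\tag{5}$$
Let $\rho=r^{3q+1}$ and $\mathrm{cap}(x)=\{w\in\mathcal P:\ell_x(w)\le4\delta\}$. Call $u$ *thin* if $\mathrm{vol}\,M(u)\le V/\rho$. Call $x$ *wide* if $\mathrm{vol}\,\mathrm{cap}(x)\ge\rho V$.

*Thin vectors.* Apply Lemma 4.1 with $\lambda=1/(2r^3)$ to the thin vectors that flip some pair. There are $O(r^{3q}m/\rho)=O(m/r)$ classes. For each class, put into $\mathcal C_r$ a pair flipped by one member. By (5), all members fail that pair.

*Wide pairs.* While some $u_t\in\mathcal P_\delta$ passes $\mathcal C_r$ and flips a wide pair $x_t$, add $x_t$ to $\mathcal C_r$. To count these steps, let $\theta=1/(8r^3)$ and
$$Z_t=(1-\theta)u_t+\theta\,\mathrm{cap}(x_t).$$
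On $Z_t$ we have $\ell_{x_t}\le-(1-\theta)\delta/r^3+4\theta\delta<0$. On every later $Z_{t'}$ we have $\ell_{x_t}\ge0$. The sets $Z_t$ are thus disjoint subsets of the shell, each of volume at least $\theta^q\rho V$. Their number is $O(\delta/(\theta^q\rho V))=O(m/r)$.

*One position.* Fix $a$. Let $W$ consist of the vectors in $\mathcal P_\delta$ that pass $\mathcal C_r$ and flip a pair ending at $a$. We may assume that $W$ is nonempty. Let $X$ be the set of pairs ending at $a$ that these vectors flip. No vector of $W$ is thin, and no pair of $X$ is wide.

Let $x^-$ and $x^+$ be the shortest and longest pairs in $X$, flipped by $u^-\in W$ and $u^+\in W$ respectively. Since the pairs share their upper end,
$$0\le w\cdot x^-\le w\cdot x\le w\cdot x^+\qquad(w\in\mathcal P,\ x\in X).\tag{6}$$

Put $H=rh_a$. If $u$ flips $x\in X$, then $y(u)\cdot x\le2\delta\,v\cdot x\le2H$. By (5) and (6), every $u\in W$ therefore has $\ell_{x^-}(y(u))\le2\delta r^3$. So all regions $M(u)$ with $u\in W$ lie in
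$$T=\{w\in\mathcal P:\ell_{x^-}(w)\le4\delta r^3\}.$$
We also have $\ell_{x^-}(y(u^-))\le2\delta$. Shrinking $T$ toward $y(u^-)$ by the factor $1/(2r^3)$ thus maps it into $\mathrm{cap}(x^-)$. Hence
$$\mathrm{vol}\,T\le(2r^3)^q\rho V\le(2r^3)^q\rho^2\,\mathrm{vol}\,M(u^+).$$

For convex bodies $M\subseteq T$, the width of $T$ in any direction is at most $q\,\mathrm{vol}\,T/\mathrm{vol}\,M$ times that of $M$. To see this, take the largest section of $M$ perpendicular to the direction and form the cones over it to two extreme points of $T$.

On $M(u^+)$ we have $0\le w\cdot x^+\le4H$. It follows that $w\cdot x^+\le r^{O(1)}H$ on $T$. Using (6) and $u=(1+2\delta)y(u)-2\delta v$, we obtain
$$|u\cdot x|\le r^{O(1)}H\qquad(u\in W,\ x\in X).$$
Lemma 3.3 with $\lambda=h_a/(2r^2)$ now gives a set $\mathcal C_{r,a}$ of $O(\log r)$ pairs. A vector of $W$ that passed them could flip no pair of $X$. So every vector of $W$ fails one of them. □

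**Lemma 4.4.** *For $2\le r\le2\sqrt m$ there are $O((m/r)\log^2r)$ pairs such that every $u\in\mathcal P_\delta$ passing them and the marked pairs satisfies*
$$\sum\{s_a:a\in A,\ \mathrm{drop}_u(a)\ge3h_a/r^2\}\le r/m .$$

*Proof.* Include $\mathcal C_r$, and include $\mathcal C_{r,e}$ for the last position $e$ of every $r$-block. Let
$$A(u)=\{a\in A:\mathrm{drop}^r_u(a)\ge2h_a/r^2\}.$$
Call $u\in\mathcal P_\delta$ *heavy* if $\sum_{a\in A(u)}s_a>r/m$. By (3) and $h_e\le h_a$, it suffices to make every heavy vector fail a pair.

Partition the heavy vectors by Lemma 4.1 with $\lambda=1/r^3$, and choose a member $u$ of each of the $O(r^{3q}m)$ classes. If $a\in A(u)$, then every member of the class flips a pair ending at $a$, because $\lambda\delta\cdot r\kappa s_a=h_a/r^2$. Including $\mathcal C_{r,a}$ therefore removes the whole class.

Averaging with weights $s_a$ shows that some $a\in A$ removes at least a fraction $r/((d+1)m)$ of the remaining classes. After $O((m/r)\log r)$ greedy choices, $O(m/r)$ classes remain. For each of these, include one pair that all its members flip. □

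**Summary and Analysis.** The certificate consists of the pairs of Lemma 4.2, the marked pairs, and the pairs of Lemma 4.4 for $r=2,4,\dots$, up to the first power of two that is at least $\sqrt m$.

**Theorem 4.5.** *For fixed $d\ge3$ and every sufficiently large $m$, there is a certificate of $O(m)$ pairs such that every $u\in\mathcal U$ passing it satisfies*
$$\sum_{a\in A}\mathrm{drop}_u(a)=O\left(m^{-\frac2{d-2}}\min\left\{\frac1m,\frac{\ln2k}{m^2}\right\}\right).$$
*It can be computed in time polynomial in $N$, $k$ and $m$.*

*Proof.* The size is $O(m)+\sum_rO((m/r)\log^2r)=O(m)$.

By (4), each $a$ either has $\mathrm{drop}_u(a)<3h_a/m$, or has $3h_a/r^2\le\mathrm{drop}_u(a)<12h_a/r^2$ for one of our values of $r$. Lemma 4.4 bounds the total by
$$\frac{3(d+1)\delta\kappa}{m}+\sum_r\frac{12\delta\kappa}{r^2}\cdot\frac rm=O\left(\frac{\delta\kappa}m\right).$$

For the running time, let $\gamma=\delta\kappa/m$. Carry out the construction only for the vectors of a grid in $\mathcal P_\delta$ whose spacing is a small constant times $\gamma$. In Lemma 4.2, use the grid points where some facet function is at most $-\delta/2$, with $\lambda=1/4$. Every step is then a greedy selection among polynomially many objects, using intersections and volumes of polytopes in fixed dimension.

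This restriction preserves the guarantee. The passing vectors of $\mathcal U$ form a convex set that contains $\mathcal P$. With any $u\in\mathcal P_\delta$, this set contains $(1-\gamma)u+\gamma\mathcal P$, and hence a grid point $u'$. If $u$ were on the boundary of $\mathcal P_\delta$, some facet function would be at most $-(1-\gamma)\delta+\gamma d\le-\delta/2$ at $u'$, which is excluded. So all passing vectors lie in $\mathcal P_\delta$. Finally, $(1-\gamma)\,\mathrm{drop}_u(a)\le\mathrm{drop}_{u'}(a)+\gamma\|p_a\|_1$, so the bound for $u'$ transfers to $u$. □

For $d=2$ the polytope $\mathcal P$ is a segment, and at most two pairs certify that all drops are zero.

## 5 GENERAL CASE OF ε-IDT

### 5.1 Algorithm ADIA

Algorithm *ADIA* maintains a *utility range* $\mathcal R\subseteq\mathcal U$ and works in cycles. The exploration phase guesses a ranking. The interaction phase either confirms the guess or shrinks $\mathcal R$. After normalization (1), set
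$$\tau=\frac{\varepsilon}{12d^2},\qquad \sigma=\frac{\tau^2}{60d}.$$
For two tuples with difference $x=p-p'$, write
$$\mu_x=\|p\|_1+\|p'\|_1,\qquad \|x\|_{\mathcal R}=\max_{w\in\mathcal R}|w\cdot x|.$$

**Interactive Error.** When the user picks $p$ over $p'$, we assume only that $u\cdot x\ge-\sigma\mu_x$. This permits any answer when the two utilities differ by at most $\sigma$ times the larger one. We then update
$$\mathcal R\leftarrow\mathcal R\cap\{w:w\cdot x\ge-2\sigma\mu_x\}.\tag{7}$$
The range always contains $(1-\sigma)u+\sigma\mathcal U$, so its volume stays at least $\sigma^q\,\mathrm{vol}\,\mathcal U$.

**Exploration.** Scan the tuples by increasing $\|p\|_1$. If an earlier *representative* $p'$ has $\|p-p'\|_{\mathcal R}\le\tau\mu_{p-p'}$, assign $p$ to it. Otherwise make $p$ a representative. For this cycle, each tuple takes the attribute vector of its representative and keeps its own group. By (1), this changes the user's utility for any feasible set by at most $2d\tau$, and the norm bound in (1) still holds.

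Let $v$ be the centroid of $\mathcal R$. A difference $x$ of two representatives is *central* if $|v\cdot x|\le\|x\|_{\mathcal R}/(10d)$. If none is central, then $v$ ranks the representatives strictly, and every pair of this ranking satisfies
$$v\cdot x>\frac{\|x\|_{\mathcal R}}{10d}>\frac{\tau\mu_x}{10d}=\frac{6\sigma\mu_x}{\tau}.\tag{8}$$
In this case we compute the greedy set $S_0$ and a certificate for total drop at most $\varepsilon/(2d)$. By Theorem 4.5 it has $O(Q)$ pairs.

**Interaction.** A pair of the certificate is *open* if $\min_{w\in\mathcal R}w\cdot x<-6\sigma\mu_x$. Among the open pairs, we always ask the one for which a disagreement would leave the most volume.

**Algorithm 1: *ADIA***

1. Set $\mathcal R\leftarrow\mathcal U$.
2. Compute the representatives and the centroid $v$.
3. If a central difference exists, ask it, apply (7), and go to step 2.
4. Rank by $v$. Compute $S_0$ and its certificate.
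5. While an open pair exists, ask the one that maximizes $\mathrm{vol}\{w\in\mathcal R:w\cdot x\le2\sigma\mu_x\}$ and apply (7). If the answer disagrees with the ranking, go to step 2.
6. Return $S_0$.

**Summary and Analysis.** All questions show real tuples, and $S_0$ meets every quota. An agreeing answer closes its pair, so each cycle asks at most one certificate's worth of questions.

**Theorem 5.1.** *For fixed $d\ge3$ and any matroid constraint, algorithm ADIA returns an $\varepsilon$-optimal set after $O(Q)$ questions. For $d=2$ it asks $O(\log(1/\varepsilon))$ questions. It is deterministic, runs in time polynomial in $n$ and $1/\varepsilon$, and tolerates the errors described above.*

*Proof.* *Accuracy.* At step 6, every pair of the certificate has $u\cdot x\ge-6\sigma\mu_x$. By (8), the vector $u^+=(u+\tau v)/(1+\tau)$ passes the certificate. Lemma 3.2 bounds its loss on the representatives by $\varepsilon/(2d)$. Replacing $u^+$ by $u$ adds at most $2d\tau$, and restoring the original attributes adds at most $4d\tau$. The total loss is at most $\varepsilon/d\le\varepsilon\,U_u(S^*)$.

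*A central question.* Let $B=\|x\|_{\mathcal R}$. Since $v-\mathcal R\subseteq q(\mathcal R-v)$, the function $w\cdot x$ takes a value at most $-0.8B/d$ and a value at least $0.8B/d$ on $\mathcal R$. Also $2\sigma\mu_x\le B/(30d)$. Either answer therefore removes a copy of $\mathcal R$ scaled by $1/(4d)$ about an extreme point. This is a constant fraction of the volume.

*A failed certificate.* Suppose that the $i$-th question of step 5 meets a disagreement. Let $\mathcal R_0$ be the range at the start of the cycle, and let $\mathcal R'$ be the new range. By (8), $\mathcal R'$ lies in a half-space that misses $v$. Hence $\mathrm{vol}\,\mathcal R'\le(1-1/e)\,\mathrm{vol}\,\mathcal R_0$.

The failing pair was open at each of the $i-1$ earlier questions. By the selection rule, the pair $x$ asked at such a time had a set $\{w\in\mathcal R:w\cdot x\le2\sigma\mu_x\}$ of volume at least $\mathrm{vol}\,\mathcal R'$. Shrink this set by one half toward a minimizer of $w\cdot x$. Since $x$ was open, the image lies in $\{w\cdot x<-2\sigma\mu_x\}$, so the agreeing answer removed it. Therefore
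$$\big(1+(i-1)2^{-q}\big)\,\mathrm{vol}\,\mathcal R'\le\mathrm{vol}\,\mathcal R_0 .$$

*Counting.* In both cases, a non-final cycle with $i$ questions lowers $\ln\mathrm{vol}\,\mathcal R$ by $\Omega(\ln(i+1))$. The total decrease is at most $q\ln(1/\sigma)=O(\ln(1/\varepsilon))$. Let $M\ge2$ bound the number of questions per cycle. Since $i/\ln(i+1)$ is increasing, the total number of questions is at most
$$M+O\left(\frac{M\ln(1/\varepsilon)}{\ln(M+1)}\right).$$
For $d\ge3$ take $M=\Theta(Q)$. As $Q=\Omega(\varepsilon^{-1/4})$, the total is $O(Q)$. For $d=2$ take $M=2$. There are $O(\log(1/\varepsilon))$ cycles, and each takes polynomial time. □

Theorems 3.1(a) and 5.1 together give the main result.

**Corollary 5.2.** *For fixed $d\ge3$, sufficiently small $\varepsilon$ and $k\ge1/\sqrt\varepsilon$, the worst-case number of questions for problem $\varepsilon$-IDT with disjoint groups is*
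$$\Theta\left(\min\left\{(\ln(2k)/\varepsilon)^{\frac{d-2}{2d-2}},\ \varepsilon^{-\frac{d-2}d}\right\}\right),$$
*for both deterministic and bounded-error randomized algorithms.*

### 5.2 Algorithm ADIA with Many Scoring Attributes

The constants above grow quickly with $d$. Leaving out Challenge 1 avoids this growth and gives the exponent $1/2$. By Theorem 3.1, no smaller exponent is valid for all $d$.

**Theorem 5.3.** *For any $d\ge3$ and any matroid constraint, a randomized algorithm gives each user an $\varepsilon$-optimal set with probability at least $1-\varepsilon$. It runs in time polynomial in $n$, $d$ and $1/\varepsilon$, and asks $O\big(d^5\log^3(d/\varepsilon)\sqrt{\ln(2k)/\varepsilon}\big)$ questions, with an absolute hidden constant.*

*Proof.* Let $\mathcal R$ be an ellipsoid with center $v$, initially the ball circumscribed about $\mathcal U$. We use the shallow-cut ellipsoid step [11]. It applies when a cut removes the center or passes within $1/(6d)$ of the half-width from it. The remaining part then fits in an ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/d)}$.

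The step applies to a facet of $\mathcal U$ violated by $v$, to either answer to a central question, and, by (8), to any disagreement with the ranking. Each of these events ends a cycle. The ellipsoid always contains $(1-\sigma)u+\sigma\mathcal U$, so there are at most $J=O(d^2\log(d/\varepsilon))$ cycles.

Suppose that $v\in\mathcal U$ and no difference is central. Then $u^+$ lies in the polytope $W$ of vectors in $\mathcal U$ whose slopes relative to $v$ all lie in $[-10d,10d]$. Define $s_i$, $\kappa$ and the marks as in Section 4, using this $v$ and
$$m=\left\lceil\sqrt{80d^2(d+1)\ln((d+1)k)/\varepsilon}\right\rceil .$$

Ask the marked pairs. Then sample $\lceil m\ln(J/\varepsilon)\rceil$ positions independently from $A$, with probabilities proportional to $s_a$. For each sampled $a$, ask the pairs of Lemma 3.3 for all positions below $a$, with
$$\Lambda=10ds_a,\qquad \lambda=\lambda_a=\frac{\varepsilon s_a}{4d(d+1)}.$$
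These $O(d\log(d/\varepsilon))$ pairs are found by linear programming over $W$. Return $S_0$ if all answers agree with the ranking. In that case $u^+$ passes every pair asked.

The vector $u^+$ is determined before the sample is drawn. Call $a$ *bad* if $\mathrm{drop}_{u^+}(a)>\lambda_a$. If the bad positions have total weight $\sum s_a>(d+1)/m$, the sample misses them with probability at most $\varepsilon/J$. So, with probability at least $1-\varepsilon$ over all cycles, the bad weight at the time of return is at most $(d+1)/m$.

Inequality (3) gives $\mathrm{drop}_{u^+}(a)\le20d\kappa s_a$ for all $a$. The total drop is therefore at most
$$\frac{20d(d+1)\kappa}{m}+\frac{\varepsilon}{4d}\le\frac{\varepsilon}{2d}.$$
Accuracy follows as in Theorem 5.1. Multiplying the number of cycles, the sample size and the number of pairs per sampled position gives the stated bound. □

## 6 CONCLUSION

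For disjoint groups, fixed $d\ge3$, small $\varepsilon$ and $k\ge1/\sqrt\varepsilon$, we determined up to a constant factor how many comparisons guarantee a diverse top-$k$ set of accuracy $1-\varepsilon$. The upper bound is independent of the numbers of tuples and groups. In general, attaining it requires comparing tuples that never compete for a place.

Our results are theoretical, and we ran no experiments. The exact order for $k<1/\sqrt\varepsilon$ and the best dependence on $d$ remain open. So does the effect of random mistakes on pairs that are not near-ties.
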